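# Prioritized Safe Learning and Planning for Multi-robot Systems with Order-optimal Clearance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies all-time collision avoidance for robots with Lipschitz nonlinear dynamics that learn Gaussian process disturbances online, in a workspace of dimension $d\ge2$. We first show that the hypotheses of the all-time safety theorem of Yuan and Zhu force an empty safe set in a box-shaped state space with an obstacle, whenever their confidence intervals hold. We then give a distributed algorithm that is safe forever with high probability, for any iteration length and priority order. It requires that the prior model admit a centralized plan, which need not be known. Such a plan consists of eventually periodic robust tubes with a fixed speed margin and a clearance of order $(\ln N)^{1/d}$ times the combined size of robot and tube, where $N$ counts space-time cells. The algorithm also meets any prescribed deadlines that such a plan meets. This order of clearance is necessary for every algorithm in which robots ignore those of lower priority. The constants are large and are not optimized.

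## I. Introduction

Teams of boats, drones and ground vehicles move through winds and currents that nobody has mapped. Each robot has to refine its model while it moves, and no revision of its plan may lead to a collision.

Safe online learning is well developed for one robot. Paper [2] uses a reachability-based controller built on a Gaussian process model, and paper [3] explores outward from a known invariant set. For teams with known dynamics, papers [4], [5] maintain safety through mutually compatible contingency trajectories. These must be available at the outset, and arrival is not guaranteed.

Yuan and Zhu [1] combine online learning with prioritized planning in their dSLAP algorithm. Their main theorem asserts all-time safety of $n$ robots with probability $1-\tilde k\,n|\mathcal X_h||\mathcal U_h|e^{-\gamma^2/2}$. Here $\tilde k$ is the number of iterations, $\mathcal X_h,\mathcal U_h$ are the finest grids, and $\gamma$ is the confidence multiplier. The theorem requires that no robot move more than one grid spacing per iteration, and that each robot start near the safe set computed for it. We show that these requirements conflict. The authors also note that prioritization can lose completeness, and leave better coordination open.

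Multi-robot planners are either centralized or decoupled. The exact problem is PSPACE-hard [6]. Centralized planners can approximate any solution with positive clearance, but they search a graph of size exponential in $n$ [7]. Prioritized planning [8] is efficient but incomplete [9]. It is complete on well-formed instances, where robots can wait at endpoints that block nobody [10], [11]. Natural online planners that never reroute can still lose a factor of order $n$ in makespan [12]. For undisturbed discs with separated endpoints, there are guarantees on total length among obstacles [13], [14], and on makespan without obstacles [15]. These results for decoupled planners and discs rely on robots that can stop.

**Contribution statement.** We keep the prioritized, set-valued architecture of [1] and replace its coordination rule. The benchmark is a centralized planner that gives each robot its own robust tube, with clearance $R$ and a speed margin $\nu$. Let $a$ be the combined size of a robot and its tube, and fix $d\ge2$ and the ratio of $\nu$ to the top speed.

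- If the benchmark succeeds on the prior model with $R$ a sufficiently large multiple of $a(\ln N)^{1/d}$, our algorithm is safe for all time with high probability (Theorem III.2). The iteration length is arbitrary, and the probability bound has no factor $\tilde k$.
- Prescribed deadlines that the benchmark meets are met with no slowdown. This extends to requests made online from learned models, provided they can be served in hindsight with bounded overlap (Theorem III.3).
- No prioritized algorithm can lower the order $(\ln N)^{1/d}$, even with randomization and known dynamics (Theorem III.4).

We know of no earlier decoupled planner with such guarantees. The main step shows that any family of Lipschitz curves with bounded coarse density and separated starting points can be made collision-free by slow offsets. The offsets are chosen in priority order, with bounded look-ahead.

**Distinction statement.** The forward sets follow [1], [16], and tube libraries follow [17]. The exponential prices and their analysis are due to Aspnes et al. [18], and prices have also been used for path finding on graphs [19]. The offsets draw on the multiscale delays of Leighton, Maggs and Rao [20] and on pessimistic estimators [21]. The lower bound realizes the adversary of Azar, Naor and Rom [22] by a current.

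*Notations.* Superscript $[i]$ marks robot $i$ and is dropped when clear. The norm is the maximum norm, with closed unit ball $\mathcal B$. The position $x_q\in\mathbb R^d$ consists of the first $d$ coordinates of a state $x$, and $\mathcal B_q$ is the unit ball of $\mathbb R^d$. Positions are padded with zeros when added to states. An *$s$-cell* is a cube $z+[0,s)^d$ with $z\in s\mathbb Z^d$. Procedure $\mathsf{Nearest}$ rounds every coordinate to $h\mathbb Z$, with a fixed rule for ties.

## II. Problem Formulation

*Mobile multi-robot system.* Robots $1,\dots,n$, listed by decreasing priority, obey
$$\dot x^{[i]}=F^{[i]}(x^{[i]},u^{[i]}),\qquad F^{[i]}=f^{[i]}+g^{[i]}.$$
The state space $\mathcal X\subset\mathbb R^{n_x}$ and the control space $\mathcal U$ are compact, and $2\le d\le n_x$. The function $f^{[i]}$ is known and $g^{[i]}$ is not.

**Assumption II.1.** Each coordinate of $g^{[i]}$ is a Gaussian process. The mean vector $\mu_0$ and a bound $\sigma_0(x,u)$ on the standard deviations are known. Each robot measures its state. Finitely many times per iteration it also observes $g^{[i]}(x^{[i]},u^{[i]})+e$, where $e\sim\mathcal N(0,\sigma_e^2I)$ is independent of the disturbances and of the past. ∎

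The disturbances of different robots may be correlated or identical. As in [1], the robots use constants $\ell$ and $m$. Let $\mathcal L$ be the event that every $F^{[i]}$ is $\ell$-Lipschitz and has norm at most $m$. Paper [1] takes $\mathcal L$ for granted, while we keep its probability explicit.

*Motion planning.* The obstacle set $\mathcal X_O$ is closed, $\mathcal X_F=\operatorname{int}\mathcal X\setminus\mathcal X_O$, and $\mathcal X_G^{[i]}$ is a goal region. The team is *safe* at time $t$ if every state lies in $\mathcal X\setminus\mathcal X_O$ and any two positions are more than $2\zeta$ apart.

*Problem statement.* Iteration $k\ge0$ occupies $[k\xi,(k+1)\xi)$, and iteration $-1$ precedes deployment. As in [1], broadcasts are reliable and the work of an iteration is finished within it. We seek safety for all $t\ge0$ and timely arrival, with each robot searching only its own state space.

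## III. Distributed Safe Learning and Planning

Fix a time step $\epsilon$, a spacing $h\le m\epsilon$, a tube radius $r$, a clearance $R$, a speed margin $\nu>0$, and integers $T,\Theta\ge1$. Let $\mathcal X_h=\mathcal X\cap h\mathbb Z^{n_x}$, let $\mathcal U_h\subset\mathcal U$ be a finite $h$-net, and put
$$a=2(\zeta+r+h+m\epsilon).$$
In each iteration $k\ge-1$ the robots update their models, process requests for routes, and then compute offsets up to time $(k+2)\xi$. Control runs in parallel.

### A. System learning

Fix $\varrho>0$ and $(y,u)\in\mathcal X_h\times\mathcal U_h$. Adding $f$ to an observation gives a noisy value of $F$. Let $\bar F_\kappa$ be the mean of the robot's first $\kappa$ such values taken within distance $\varrho$ of $(y,u)$. The box $V_k(y,u)$ is the intersection of the prior box $(f+\mu_0)(y,u)+\gamma\sigma_0(y,u)\mathcal B$ with
$$\bar F_\kappa+\Big(\ell\varrho+\sigma_e\sqrt{\big(\gamma^2+2\ln(\kappa^2+\kappa)\big)/\kappa}\,\Big)\mathcal B \tag{1}$$
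for all $\kappa$ available at the start of iteration $k$. Thus $V_{-1}$ is the prior box, and $V_k$ decreases with $k$.

We use local means because $g$ itself drives the sample locations, so the usual regression formulas need not give the conditional law. Any other nested confidence boxes can be substituted, with their own failure probability.

### B. Safe-route identification

A grid state $y$ is *clear* if $y+R\mathcal B_q+(h+m\epsilon)\mathcal B\subset\mathcal X_F$. Let $\alpha=h+\epsilon\ell(h+m\epsilon)$. For clear $y$ define
$$\mathsf{FR}_k(y,u)=h\mathbb Z^{n_x}\cap\bigcup_{y'\in\mathcal X_h\cap(y+R\mathcal B_q)}\big[y+\epsilon V_k(y',u)+\epsilon\nu\mathcal B_q+\alpha\mathcal B\big].$$
This forward set allows for the dynamics at any position within $R$, and for an extra gust of speed $\nu$.

A *node* is a pair $(S,c)$. Its *center* $c$ is the position of a state in $\mathcal X_h$, and $S$ is a nonempty set of clear states with positions within $r$ of $c$. Each robot has a library $\mathcal S^{[i]}$ of nodes, which is arbitrary. It may consist of boxes, or of all nodes.

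In iteration $k$, an *edge* leads from library node $(S,c)$ to library node $(S',c')$ if $\|c'-c\|\le2m\epsilon$ and every $y\in S$ has a control $u\in\mathcal U_h$ with $\mathsf{FR}_k(y,u)\subset S'$. Edges persist as $k$ grows.

A *route* is a path $(S_p,c_p)_{p\ge0}$ with $\mathsf{Nearest}(x(0))\in S_0$ whose nodes $p$ and $p+T$ agree for $p\ge T$. Its *center curve* $c(t)$ interpolates $c(p\epsilon)=c_p$ linearly. A *goal node* satisfies $S+R\mathcal B_q+h\mathcal B\subset\mathcal X_G$. A *centralized plan* consists of one route per robot, with
$$\|c_p^{[i]}-c_p^{[i']}\|\ge R\quad\text{for all }p\text{ and all }i\ne i'.$$

*Requests.* A request consists of a nonempty window $\mathcal T\subset\{0,\dots,2T-1\}$ and a set of acceptable routes, such as those that visit a goal node by a deadline. In iteration $-1$ each robot, in priority order, makes one request with the full window. By default, all its routes are acceptable.

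In iteration $k\ge0$ the robots may make finitely many further requests, which are handled one at a time. Acceptable routes must agree with the robot's current route at all steps $p<2T$ outside $\mathcal T$, and
$$(p-1)\epsilon\ge(k+1)\xi+3\tau_J\quad\text{for all }p\in\mathcal T. \tag{2}$$
The look-ahead $3\tau_J$ is defined in Section III-C.

*Prices.* A *slot* is a pair $(G,p)$, where $0\le p<2T$ and $G$ is an $R$-cell containing the position of some state in $\mathcal X$. Let $N$ be the number of slots, and set
$$\beta=1+\frac1{2\Theta},\qquad C=3\Theta\ln(2N).$$
A route *occupies* $(G,p)$ if $c_p\in G$, and *books* it if also $p\in\mathcal T$. Let $\mathrm{cnt}(z)$ count the bookings of slot $z$ by all routes adopted so far.

The robot selects an acceptable route that minimizes the sum of $\beta^{\mathrm{cnt}(z)}$ over the slots it books. It adopts this route and broadcasts the centers, unless some slot would then be occupied by more than $C$ current routes. In that case, or if no route is acceptable, the request is *refused* and nothing changes.

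### C. Inter-robot collision avoidance and real-time control

Put $w=2m+\nu$ and $\lambda=\lceil7w/\nu\rceil\ge8$. Define
$$b_j=4^{-(j-1)d},\qquad M_j=(5\lambda8^j)^d,\qquad A=2\cdot5^d\sum_{j\ge1}b_j\sqrt{M_j\ln M_j},$$
$$B=4A^2,\qquad K=\lceil(6\lambda+1)B^{1/d}\rceil,\qquad\chi=\lambda(9\lambda K^2)^2,\qquad\Lambda=128\lambda\chi.$$
The series converges because $b_j\sqrt{M_j}=(80\lambda)^{d/2}2^{-jd/2}$. Hence $\Lambda$ depends only on $d$ and $m/\nu$, and $\Lambda=O_d(\lambda^{13})$.

Let $J$ be the least positive integer with $8^{Jd}\ge C$. Set
$$s=\chi a,\qquad L_j=8^j\lambda s,\qquad\tau_j=L_j/w,\qquad s_j=4^js\ \ (j<J),\qquad s_J=8^Js.$$
In priority order, each robot builds and broadcasts an offset $o=o_J+\dots+o_0$, from level $J$ down to level $0$. Every level vanishes at $t=0$. Write
$$P_J=c,\qquad P_{j-1}=P_j+o_j,\qquad P=P_0+o_0.$$

*Balancing (levels $j\ge1$).* The curve $o_j$ is linear between the knots $l\tau_j$, where it takes values in $\mathcal W_j=s\mathbb Z^d\cap s_j\mathcal B_q$. Let $O_j$ be the random curve of this form whose knot values, for $l\ge1$, are independent and uniform. Different levels are independent. These random curves serve only to define a deterministic rule.

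A *test pair* $z=(Q,t)$ consists of an $s$-cell $Q$ and a time $t\in\tau_0\mathbb Z$ with $t\ge\tau_J$. Define
$$Y_{j,l}(z)=\Pr\{P_j(t)+O_1(t)+\dots+O_j(t)\in Q\mid O_j=o_j\text{ on }[0,l\tau_j]\}.$$
Choosing knot $l\ge1$ produces the increment $\Delta=Y_{j,l}-Y_{j,l-1}$.

For an $L_j$-cell $G$, the *group* $(j,l,G)$ consists of the robots with $P_j(l\tau_j)\in G$. Let $G^+$ be the block of $5^d$ such cells centered at $G$. Let $\mathcal Z$ be the set of test pairs with $Q\subset G^+$ and $|t-l\tau_j|<\tau_j$. Let $\Sigma$ be the sum of the increments of the group's higher-priority members. The robot chooses the value of knot $l$ to minimize
$$\sum_{z\in\mathcal Z}e^{\psi_j(\Sigma(z)+\Delta(z))},\qquad\psi_j=\frac4{b_j}\sqrt{\frac{\ln M_j}{BM_j}}. \tag{3}$$

*Dodging (level $0$).* For $t=(l+\theta)\tau_0$ with $\theta\in[0,1]$, set
$$o_0(t)=(1-\theta)o_0(l\tau_0)+\theta\,o_0((l+1)\tau_0)+\min\{\theta,1-\theta\}Z_l .$$

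1. For $l\ge1$, choose $o_0(l\tau_0)\in(s/K)\mathbb Z^d\cap s\mathcal B_q$ so that $\|P^{[i]}(l\tau_0)-P^{[i']}(l\tau_0)\|\ge s/K$ for all $i'<i$.
2. Choose $Z_l\in a\mathbb Z^d\cap s\mathcal B_q$ so that $\|P^{[i]}(t)-P^{[i']}(t)\|>2a$ for all $i'<i$ at the *check times*, namely those with $\lambda\chi\theta\in\mathbb Z$.

*Control.* At time $p\epsilon$ in iteration $k$, the robot computes $y_p=\mathsf{Nearest}(x(p\epsilon)-o(p\epsilon))$. For one step it applies any $u\in\mathcal U_h$ with $\mathsf{FR}_{k-1}(y_p,u)\subset S_{p+1}$. The remaining freedom can be used for active learning, as in [1].

### D. Performance guarantees

We first explain why the hypotheses of [1] have to be replaced.

**Proposition III.1.** *(Empty safe sets in dSLAP).* Suppose $\mathcal X$ is a box and dSLAP satisfies the condition $\xi\le h_{p_{\tilde k}}/\max_i m^{[i]}$ of its all-time safety theorem, in the notation of [1]. Suppose $\mathcal X_O\neq\emptyset$ or $i\ge2$. Then the safe set of robot $i$ is empty in every iteration in which its confidence intervals hold on the grid. ∎

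Our main result is the following.

**Theorem III.2.** *(All-time safety).* Suppose Assumption II.1 holds and
$$R\ge\Lambda\,a\,\big(\Theta\ln(2N)\big)^{1/d}. \tag{4}$$
Suppose the acceptable routes of the initial requests contain a centralized plan. Then no initial request is refused. For every $\xi>0$ and every rule for making later requests, the team is safe for all $t\ge0$ with probability at least
$$\Pr\{\mathcal L\}-2n\,n_x|\mathcal X_h||\mathcal U_h|e^{-\gamma^2/2}. \tag{5}$$
∎

With the default requests, the hypothesis says only that a centralized plan exists for the prior boxes. It does not involve the priority order.

Call a sequence of requests *$\Theta$-servable* if, in hindsight, one can pick an acceptable route from each so that no slot is booked more than $\Theta$ times.

**Theorem III.3.** *(Safe arrival).* Under the hypotheses of Theorem III.2, the following holds together with safety, with probability at least (5). If the requests made are $\Theta$-servable, none is refused. In that case, a robot whose last request demands a goal node by step $p^{[i]}$ reaches $\mathcal X_G^{[i]}$ by time $p^{[i]}\epsilon$. ∎

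With $\Theta=1$, deadlines placed in the initial requests are met whenever a centralized plan meets them. With $\Theta=2$, each robot may learn first and make one goal request at a time of its own choosing. It then suffices that the goal requests contain a centralized plan.

Call an algorithm *prioritized* if the trajectory of robot $i$ depends only on the environment, the common parameters, shared random bits, and the dynamics, initial states, goals and observations of robots $1,\dots,i$. The dSLAP algorithm is prioritized. So is ours when only initial requests are made.

**Theorem III.4.** *(Necessary clearance).* For each $d\ge2$ there are $c_d>0$ and families of instances, with $N$ arbitrarily large, that have these properties.

1. The robots are identical, $g=0$ is known, and $m,\nu,\ell,\zeta,r,h,\epsilon$ are absolute constants.
2. Every instance has a centralized plan with $R\ge c_d\,a(\ln 2N)^{1/d}$.
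3. Every prioritized algorithm, on some instance of each family, is safe for all time with probability at most $1/2$. ∎

For fully actuated robots, ordinary trajectories with clearance and a control reserve already give centralized plans.

**Proposition III.5.** *(Fully actuated robots).* Let $n_x=d$, $\mathcal U=\mathcal B$, $F(x,u)=v(x)+u$, $\varsigma\in(0,1)$, $\ell\epsilon\le1$ and $r=\varsigma\epsilon/4$. Let the library consist of all nodes of the form $((c+r\mathcal B)\cap h\mathbb Z^d,c)$. Suppose $\mathcal L$ holds and the boxes $V_k$ contain the true values of $F$.

Let $x_*$ be a trajectory from $x(0)$ under controls of norm at most $1-\varsigma$. Suppose $x_*(t)+(R+a)\mathcal B\subset\mathcal X_F$ for all $t$, and $x_*$ is $T\epsilon$-periodic after time $T\epsilon$. Let $\eta$ bound the diameters of the boxes $V_k$ at states within $R+a$ of $x_*$. Let $\omega$ bound $\|v(x)-v(x')\|$ for $\|x-x'\|\le R$. If
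$$\eta+\omega+\nu+\alpha/\epsilon+h\le\varsigma/4, \tag{6}$$
then the nodes centered at $c_p=\mathsf{Nearest}(x_*(p\epsilon))$ form a route in iteration $k$. Such trajectories at mutual distance at least $R+h$ give a centralized plan. ∎

### E. Discussion

*(Computational complexity).* Given the edges, a cheapest route under a deadline takes $O(T|\mathcal S^{[i]}|^3)$ operations: fix node $T$ and use dynamic programming. A library of boxes has size polynomial in $|\mathcal X_h|$, whereas the library of all nodes is exponential in the number of grid states per tube section. For fixed $d$, each offset knot takes time polynomial in $\lambda$ and $C$, after a scan of the $n$ broadcasts. No joint state space is formed, but the robots compute in sequence.

*(Strength and weakness).* The robots need not be able to stop, and the instance need not be well formed. On the other hand, $\Lambda$ is far too large to serve as a design rule. The benchmark assigns separate tubes to the robots, so it excludes centralized feedback laws that rely on overlapping tubes. Its forward sets are useful only if the dynamics vary little over the distance $R$. Routes can be revised only before time $2T\epsilon$, although $T$ enters (4) only through a logarithm. We make no claim about the speed of learning.

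## IV. Proof

The proofs are arranged as follows.

1. Sections IV-A and IV-B show that, with probability (5), each robot follows its route shifted by any admissible offset.
2. Section IV-C shows that prices keep the number of routes per slot below $C$.
3. Section IV-D turns this bound into separation, and Section IV-E concludes Theorems III.2 and III.3.
4. Sections IV-F and IV-G prove the two propositions and the lower bound.

### A. Concentration inequality

Let $\mathcal E$ be the event that $\mathcal L$ holds and $F^{[i]}(y,u)\in V_k^{[i]}(y,u)$ for all $i$, $k$ and all grid pairs.

**Lemma IV.1.** $\Pr\{\mathcal E\}$ is at least (5).

**Proof:** Fix a robot, a coordinate and a grid pair. A standard normal variable exceeds $\gamma$ in absolute value with probability at most $e^{-\gamma^2/2}$. This bounds the failure probability of the prior box.

Now condition on disturbances for which $\mathcal L$ holds. Whether a sample lies within $\varrho$ of the pair is decided before its noise is drawn. So the noises of these samples, padded with independent copies if they are finite in number, are i.i.d. $\mathcal N(0,\sigma_e^2)$. The bias of $\bar F_\kappa$ is at most $\ell\varrho$. Hence (1) fails with probability at most $e^{-\gamma^2/2}/(\kappa^2+\kappa)$, and these terms sum to $e^{-\gamma^2/2}$. A union bound finishes the proof. ∎

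### B. Set-valued approximation

The next lemma turns tolerance of a gust into the ability to shift a route.

**Lemma IV.2.** Suppose $\mathcal E$ holds. Let $o$ be $\nu$-Lipschitz, with $o(0)=0$ and $\|o\|\le R-h$. Suppose each edge of a route that is executed in iteration $k$ is an edge in iteration $k-1$. Then $y_p\in S_p$ for all $p$, and for $t\in[p\epsilon,(p+1)\epsilon]$,
$$x(t)\in\mathcal X_F,\qquad\|x_q(t)-c_p-o(p\epsilon)\|\le r+h+m\epsilon.$$
If node $p$ is a goal node, then $x(p\epsilon)\in\mathcal X_G$.

**Proof:** We have $y_0\in S_0$. Suppose $y_p\in S_p$, so that a permitted control $u$ exists. The grid state $y'=y_p+\mathsf{Nearest}(o(p\epsilon))$ lies in $y_p+R\mathcal B_q$, and $\|x(p\epsilon)-y'\|\le h$.

Since $y_p$ is clear, the ball $y'+(h+m\epsilon)\mathcal B$ lies in $\mathcal X_F$. The speed bound keeps $x$ in this ball during the step. Therefore
$$x((p+1)\epsilon)-x(p\epsilon)\in\epsilon F(y',u)+\epsilon\ell(h+m\epsilon)\mathcal B.$$
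The offset changes by an element of $\epsilon\nu\mathcal B_q$, and the roundings to $y_p$ and $y_{p+1}$ contribute at most $h$. Thus $y_{p+1}\in\mathsf{FR}_{k-1}(y_p,u)\subset S_{p+1}$. The remaining claims follow from $\|x(p\epsilon)-y_p-o(p\epsilon)\|\le h/2$. ∎

### C. Congestion of routes

The following is the potential argument of [18].

**Lemma IV.3.** If the first $I$ requests are $\Theta$-servable, none of them is refused.

**Proof:** By induction, the first $I-1$ are accepted. Add the bookings of the route selected for request $I$, and let $\mathrm{cnt}_I$ be the resulting counters.

The potential $\Phi=\sum_z\beta^{\mathrm{cnt}(z)}$ starts at $N$. Each request raises it by $\beta-1$ times the price of the selected route. This price is at most that of the hindsight route, which is at most the sum of $\beta^{\mathrm{cnt}_I(z)}$ over the slots the hindsight route books. Summing over the requests gives
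$$\Phi_I-N\le(\beta-1)\Theta\,\Phi_I=\Phi_I/2.$$
Hence $\mathrm{cnt}_I(z)\le\ln(2N)/\ln\beta\le C$ for every slot.

A robot occupying $(G,p)$ booked it in its latest adopted request whose window contained $p$. So at most $C$ robots occupy any slot, and request $I$ is accepted. ∎

### D. Separation by offsets

Throughout this section we assume the following.

**(H)** The center curves are $2m$-Lipschitz and start at mutual distance at least $R/2$. No ball of radius $R/4$ ever contains more than $2^dC$ of them. Moreover, $R\ge8L_J$.

**Lemma IV.4.** For any choice of knot values and of the $Z_l$, each sum of levels is $\nu$-Lipschitz, and $\|o\|\le2\cdot8^Js\le R/32$. Under the rules of Section III-C, the offsets on $[0,t]$ depend only on the center curves on $[0,t+3\tau_J]$.

**Proof:** In units of $s/\tau_0=w/\lambda$, the speed of level $0$ is at most $3$, that of level $J$ is at most $2$, and that of level $0<j<J$ is at most $2^{1-j}$. The total is at most $7w/\lambda\le\nu$. The amplitude is at most $\frac32s+s_1+\dots+s_J\le2\cdot8^Js=2L_J/\lambda\le R/32$.

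By induction on $l$ and on priority, knot $l$ of level $j\ge1$ depends only on the curves $P_j$ up to time $(l+1)\tau_j$. Hence $o_j$ on $[0,t]$ depends only on these curves on $[0,t+2\tau_j]$. Between two knots, level $0$ depends only on the curves $P_0$ on the same closed interval. Finally, $\tau_0+2\sum_{j=1}^J\tau_j\le3\tau_J$. ∎

In particular, $P$ and every $P_j$ are $w$-Lipschitz.

**Lemma IV.5.** For every test pair $(Q,t)$, at most $B$ robots have $P_0(t)\in Q$.

**Proof:** Let $Y_{0,0}(Q,t)$ be the indicator of $P_0(t)\in Q$, and let $D_j=\sum_iY^{[i]}_{j,0}$. We show that $D_j\le B$ for $j=J,\dots,0$.

*Part (i): spreading.* Let $t\ge\tau_J$ and $j\ge1$. Then $O_j(t)$ is a convex combination of two random knot values, one of which has weight at least $1/2$. Condition on the other. For $O_j(t)$ to lie in a given translate of $Q$, the first must lie in a half-open cube of side at most $2s$. Such a cube contains at most $2^d$ points of $\mathcal W_j$, and $|\mathcal W_j|\ge(2s_j/s)^d$. So this event has probability at most $(s/s_j)^d$.

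By independence of the levels,
$$Y_{J,0}\le8^{-Jd},\qquad0\le Y_{j,l}\le b_j\quad(1\le j\le J). \tag{7}$$
The second bound uses level $j-1$ when $j\ge2$, and is trivial when $j=1$.

Only robots with $c(t)$ within $2\cdot8^Js$ of $Q$ contribute to $D_J(Q,t)$. Their centers lie in a ball of radius $R/4$. Hence $D_J\le2^dC\,8^{-Jd}\le2^d\le B/2$.

*Part (ii): size of a group.* Suppose $D_j\le B$ with $j\ge1$, and consider a group $(j,l,G)$. We have $s_1+\dots+s_j\le L_j$. So, for each member and each $t$ with $|t-l\tau_j|<\tau_j$,
$$P_j(t)+O_1(t)+\dots+O_j(t)\in P_j(l\tau_j)+2L_j\mathcal B_q\subset G^+ \tag{8}$$
surely. At other times, $O_j(t)$ does not depend on knot $l$. Thus each member's increment vanishes outside $\mathcal Z$, and we may assume that $\mathcal Z\ne\emptyset$.

The block $G^+$ is a union of $M_j$ $s$-cells, so $|\mathcal Z|\le2\cdot8^jM_j\le M_j^2$. Fix a time $t$ that occurs in $\mathcal Z$. By (8), each member satisfies $\sum_{Q\subset G^+}Y_{j,0}(Q,t)=1$. The group therefore has at most $BM_j$ members.

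*Part (iii): imbalance of a group.* If a member chose its knot value uniformly, then $\Delta(z)$ would have mean zero. By (7), it would lie in an interval of length $b_j$. Hoeffding's lemma [23] states that such a variable satisfies $\mathbb E e^{\psi\Delta(z)}\le e^{\psi^2b_j^2/8}$.

The minimizer of (3) does at least as well as the average. So each member multiplies the sum in (3), which starts at $|\mathcal Z|$, by at most $e^{\psi_j^2b_j^2/8}$. The group's total increment at any $z$ is thus at most
$$\frac{2\ln M_j}{\psi_j}+\frac{\psi_jb_j^2}{8}BM_j=b_j\sqrt{BM_j\ln M_j}.$$

*Part (iv): summation.* For $l\tau_j\ge t$ we have $Y_{j,l}(Q,t)=Y_{j-1,0}(Q,t)$. Hence $D_{j-1}-D_j$ is the sum of all increments at level $j$. A test pair belongs to the set $\mathcal Z$ of at most $2\cdot5^d$ groups at this level, so
$$D_{j-1}\le D_j+2\cdot5^db_j\sqrt{BM_j\ln M_j}.$$
Adding these bounds over the levels treated so far gives $D_{j-1}\le B/2+A\sqrt B=B$. This closes the induction. ∎

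**Lemma IV.6.** Both dodging choices are always possible, and $\|P^{[i]}(t)-P^{[i']}(t)\|>a$ for all $t\ge0$ and $i\ne i'$.

**Proof:** Call $i'\neq i$ a *neighbor* of $i$ at knot $l$ if $\|P_0^{[i]}(l\tau_0)-P_0^{[i']}(l\tau_0)\|\le3\lambda s$. If $l\tau_0<\tau_J$, this distance is at least $R/2-2L_J\ge2L_J>3\lambda s$, so there are no neighbors. Otherwise, Lemma IV.5 bounds their number by $(6\lambda+1)^dB\le K^d$.

Whatever is chosen, the curve $P$ of a non-neighbor stays at distance at least $3\lambda s-2s-2w\tau_0=(\lambda-2)s$ from $P^{[i]}$ on $[l\tau_0,(l+1)\tau_0]$. So only neighbors can obstruct a choice. In particular, the inequality of the first choice also holds at $l=0$.

In the first choice, each neighbor excludes an open cube of side $2s/K$, hence at most $2^d$ candidates. There are $(2K+1)^d>2^dK^d$ candidates, so one remains.

For the second choice, consider a neighbor $i'<i$ and a check time. If $\min\{\theta,1-\theta\}\le1/(4\lambda K)$, the separation at the nearer knot gives distance at least
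$$\frac sK-\frac{2\lambda s}{4\lambda K}=\frac{\chi a}{2K}>2a.$$
Otherwise, the values of $Z_l$ that give distance at most $2a$ lie in a cube of side $16\lambda Ka$. This cube contains at most $(17\lambda K)^d$ candidates.

There are fewer than $\lambda\chi$ check times of the latter kind. So at most $\lambda\chi(17\lambda K^2)^d$ candidates are excluded in all. Since $d\ge2$, we have $\chi^{d-1}\ge\lambda(9\lambda K^2)^d$, and this number is less than $(2\chi)^d$. There are $(2\chi+1)^d$ candidates, so one remains.

Every time is within $a/(2w)$ of a check time, and distances change at rate at most $2w$. The claimed separation follows. ∎

### E. Proof of Theorems III.2 and III.3

The routes of a centralized plan occupy distinct slots. So the initial requests are $\Theta$-servable, and Lemma IV.3 shows that all are accepted. From then on, the adoption rule keeps at most $C$ routes in each slot.

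We verify (H) for the current routes at any stage. By minimality of $J$ and by (4),
$$8L_J\le64\lambda\chi a\,C^{1/d}\le R.$$
A robot's initial center and its initial center in the centralized plan are both within $r$ of the position of $\mathsf{Nearest}(x(0))$. The initial centers are therefore at least $R-4r\ge R/2$ apart.

If centers lie in a ball of radius $R/4$ at some time, then at the nearest step they lie in a ball of radius $R/4+m\epsilon<R/2$. This ball meets at most $2^d$ $R$-cells, so there are at most $2^dC$ such centers. Thus (H) holds.

By (2), the routes change only finitely often. Requests after iteration $k$ leave the center curves unchanged on $[0,(k+2)\xi+3\tau_J]$. By Lemma IV.4, the offsets computed online are those determined by the final routes. Also by (2), an edge executed in iteration $k$ was fixed by iteration $k-1$.

On $\mathcal E$, Lemma IV.2 therefore applies to the final routes and keeps every robot in $\mathcal X_F$. Together with Lemma IV.6, it gives
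$$\|x_q^{[i]}(t)-x_q^{[i']}(t)\|>a-2(r+h+m\epsilon)=2\zeta$$
for all $t\ge0$ and $i\ne i'$. Lemma IV.1 now proves Theorem III.2.

If all requests are $\Theta$-servable, Lemma IV.3 shows that none is refused. Each robot's final route is then acceptable for its last request. The last claim of Lemma IV.2 proves Theorem III.3. ∎

### F. Proof of Propositions III.1 and III.5

**Proof of Proposition III.1:** In this proof, $h,\epsilon,m$ denote dSLAP's current grid spacing and the time step and speed bound of robot $i$. Its forward set at $(x,u)$ consists of the grid states in a ball centered at $x+\epsilon(f+\mu_k)(x,u)$, of radius at least $\epsilon\gamma\bar\sigma_k+3h$. Here $\mu_k$ is the regression mean and $\bar\sigma_k$ is the largest standard deviation.

In dSLAP, $\xi$ is a multiple of $\epsilon$, so the hypothesis gives $\epsilon m\le h$. When the confidence intervals hold, the center of the ball is within $h+\epsilon\gamma\bar\sigma_k$ of $x$. Every forward set at $x$ thus contains all grid states within $2h$ of $x$.

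By construction [1, Lemma IV.7], each safe state has a forward set inside the safe set. The safe set is therefore closed under passing to adjacent grid states. The grid of a box is connected, so the safe set is empty or is the whole grid.

If the grid is nonempty, every point of the box is within $h$ of a grid state. The dSLAP algorithm marks as unsafe any grid state within $h$ of an obstacle or of a higher-priority robot. Hence the safe set is empty. ∎

**Proof of Proposition III.5:** The states of $S_p$ are within $r+h/2$ of $x_*(p\epsilon)$, so they are clear. For $y\in S_p$, put $u=(c_{p+1}-y)/\epsilon-v(y)$. Comparison with the integral equation of $x_*$ over one step gives
$$\|u\|\le1-\varsigma+\ell(r+h+m\epsilon)+\frac{r+h}\epsilon=1-\varsigma+\ell r+\frac{r+\alpha}\epsilon\le1.$$
Take $u'\in\mathcal U_h$ within $h$ of $u$. For every $y'$ in the definition of $\mathsf{FR}_k(y,u')$, we have $V_k(y',u')\subset v(y)+u+(\eta+\omega+h)\mathcal B$. By (6), $\mathsf{FR}_k(y,u')\subset c_{p+1}+r\mathcal B$, so this forward set lies in $S_{p+1}$.

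Also $\|c_{p+1}-c_p\|\le m\epsilon+h\le2m\epsilon$. The initial condition and periodicity are immediate, and rounding reduces mutual distances by at most $h$. ∎

### G. Proof of Theorem III.4

*G.1) The instances.* Let $R$ be a positive integer, $W=100R$ and $H=26W^d$. Take $n_x=d$, $\mathcal U=\mathcal B$, $\mu_0=0$, $\sigma_0=0$, and
$$\mathcal X=[-13^HW,\,2W]\times[0,\,13^HW]\times[-W,W]^{d-2},$$
$$\mathcal X_O=\{x\in\mathcal X: x_1\ge0,\ x_2\in W\mathbb Z\}.$$
The dynamics are $\dot x=v(x)+u$. The current $v$ points along the first axis and has speed $\min\{2,\max\{0,2-2x_1/W\}\}$. Set
$$m=3,\quad\ell=2,\quad\zeta=1,\quad\nu=\tfrac1{20},\quad\epsilon=10^{-3},\quad h=10^{-5},\quad r=\epsilon/8.$$
Then $a<3$. We use the library of Proposition III.5.

The walls divide the region $x_1\ge0$ into $13^H$ *harbors*. The *axis* of a harbor is the line through its center in the first direction. Let $I_0$ be the set of all harbors. For $0\le j<H$, split $I_j$ into 13 blocks of $n_j=13^{H-j-1}$ consecutive harbors, and let $I_{j+1}$ be one of the blocks. These choices specify the instance.

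*Wave* $j$ consists of $n_j$ robots. They start at $x_1=-6n_jW$, one on each axis of the middle block of $I_j$. Waves with smaller $j$ have higher priority.

*G.2) A centralized plan exists.* Let each robot apply $u_1=1/2$ until $x_1=W$, and rest there. If $I_{j+1}$ is the middle block, let wave $j$ also apply $u_2=1/2$ during $[0,2n_jW]$. This shifts the wave by one block, and the shift ends at $x_1=-n_jW\le-W$. In either case wave $j$ ends in $I_j\setminus I_{j+1}$, so all robots end in different harbors.

Robots of the same wave stay at least $W$ apart. Robots of different waves keep their initial gap in $x_1$, which exceeds $W$, until the leading one reaches $x_1=0$. After that, either the trailing one has $x_1\le-W$, or the two lie on different axes. So all mutual distances are at least $W$.

The trajectories stay at least $W/2>R+a$ from the walls and from the boundary of $\mathcal X$. All have stopped by time $2\cdot13^HW$, which we take as $T\epsilon$.

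Inequality (6) holds with $\varsigma=1/2$, $\eta=0$ and $\omega=0.02$, since $\alpha/\epsilon<0.017$. Proposition III.5 yields a centralized plan. Moreover, $N=O_d(13^{3H}R)$, so $\ln(2N)=O_d(R^d)$. This proves property 2, and $N\to\infty$ as $R\to\infty$.

*G.3) Prioritized algorithms fail.* Under any control, $\dot x_1\ge1$ wherever $x_1\le0$. A safe robot of wave $j$ therefore reaches $x_1=0$ by time $6n_jW$ and never goes back. By then it has moved sideways by at most six block widths. So it enters a harbor of $I_j$ and stays there. A harbor is covered by $W^d$ closed cubes of side $2$, so it safely holds at most $W^d$ robots.

Choose each $I_{j+1}$ uniformly at random. Let $\mathcal A_j$ be the event that waves $0,\dots,j-1$, considered by themselves, are safe forever. On $\mathcal A_j$, let $\Gamma_j$ be the number of their robots that end in $I_j$, divided by $|I_j|$. Off $\mathcal A_j$, set $\Gamma_j=W^d$. Then $\Gamma_0=0$ and $\Gamma_j\le W^d$.

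Condition on the algorithm's randomness, including observation noise, and on $I_0,\dots,I_j$. Since the algorithm is prioritized, this fixes the trajectories of waves $0,\dots,j$, while $I_{j+1}$ remains uniform. On $\mathcal A_{j+1}$, the conditional mean of $\Gamma_{j+1}$ is $\Gamma_j+1/13$. Off $\mathcal A_{j+1}$, we have $\Gamma_{j+1}=W^d\ge\Gamma_j$. Summing over $j$ gives
$$W^d\ge\mathbb E\,\Gamma_H\ge\frac H{13}\Pr\{\mathcal A_H\}=2W^d\Pr\{\mathcal A_H\}.$$
So $\Pr\{\mathcal A_H\}\le1/2$, and the same bound holds for some fixed instance. ∎

## V. Conclusion and Future Work

For robots that learn their disturbances online, the existence of a centralized tube plan with a fixed speed margin and clearance of order $a(\ln N)^{1/d}$ suffices for distributed all-time safety. Prioritized algorithms cannot do with a smaller order. It remains open to bring the constant down to a practical size, and to determine whether efficient algorithms that are not prioritized need a clearance that grows with $N$.

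## References

[1] Z. Yuan and M. Zhu, "Distributed safe learning and planning for multi-robot systems," arXiv:2207.07824.

[2] J. F. Fisac et al., "A general safety framework for learning-based control in uncertain robotic systems," *IEEE Trans. Autom. Control*, 2019.

[3] M. Prajapat, J. Köhler, M. N. Zeilinger and A. Krause, "Safe and near-optimal control with online dynamics learning," arXiv:2509.16650.

[4] K. E. Bekris, D. K. Grady, M. Moll and L. E. Kavraki, "Safe distributed motion coordination for second-order systems with different planning cycles," *Int. J. Robot. Res.*, 2012.

[5] T. M. Vielmetti, D. R. Agrawal and D. Panagou, "R3R: Decentralized multi-agent collision avoidance with infinite-horizon safety," arXiv:2510.06436.

[6] J. E. Hopcroft, J. T. Schwartz and M. Sharir, "On the complexity of motion planning for multiple independent objects; PSPACE-hardness of the warehouseman's problem," *Int. J. Robot. Res.*, 1984.

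[7] D. Dayan, K. Solovey, M. Pavone and D. Halperin, "Near-optimal multi-robot motion planning with finite sampling," arXiv:2011.08944.

[8] M. Erdmann and T. Lozano-Pérez, "On multiple moving objects," *Algorithmica*, 1987.

[9] H. Ma, D. Harabor, P. J. Stuckey, J. Li and S. Koenig, "Searching with consistent prioritization for multi-agent path finding," arXiv:1812.06356.

[10] M. Čáp, P. Novák, A. Kleiner and M. Selecký, "Prioritized planning algorithms for trajectory coordination of multiple mobile robots," arXiv:1409.2399.

[11] J. Tang, Z. Mao, L. Yang and H. Ma, "Spatiotemporal and multi-robot motion planning on graphs of space-time convex sets," arXiv:2607.00444.

[12] H. Ma, "A competitive analysis of online multi-agent path finding," arXiv:2106.11454.

[13] P. K. Agarwal, T. Geft, D. Halperin and E. Taylor, "Multi-robot motion planning for unit discs with revolving areas," arXiv:2210.00123.

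[14] T. Farhana, O. Filtser and S. Goldshtein, "Unlabeled multi-robot motion planning with improved separation trade-offs," arXiv:2603.19502.

[15] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," arXiv:1801.01689.

[16] P. Cardaliaguet, M. Quincampoix and P. Saint-Pierre, "Set-valued numerical analysis for optimal control and differential games," in *Stochastic and Differential Games*, 1999.

[17] A. Majumdar and R. Tedrake, "Funnel libraries for real-time robust feedback motion planning," *Int. J. Robot. Res.*, 2017.

[18] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *J. ACM*, 1997.

[19] Y. Wang, Z. Su, M. Luo, Y. Gao and Z. Lv, "Adaptive resource pricing for multi-agent path finding via space-time resource competition," arXiv:2612.01756.

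[20] F. T. Leighton, B. M. Maggs and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, 1994.

[21] P. Raghavan, "Probabilistic construction of deterministic algorithms: Approximating packing integer programs," *J. Comput. Syst. Sci.*, 1988.

[22] Y. Azar, J. Naor and R. Rom, "The competitiveness of on-line assignments," *J. Algorithms*, 1995.

[23] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.
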